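# SHARP CONVERGENCE ORDERS OF THE PROJECTION ALGORITHM FOR CALM STRONGLY MONOTONE EQUILIBRIUM AND MULTIVALUED VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical error bound for the projection algorithm on a strongly monotone multivalued problem is $O(\alpha_k^{1/2})$, where $\alpha_k$ is the step size. We consider compact feasible sets in $\mathbb R^n$, slowly decreasing steps, and problems that are calm (upper Lipschitz) at the solution. For $0<\theta\le1$, we prove that the algorithm and all its variants with evaluation points displaced by $O(\alpha_k)$ have error $O(\alpha_k^{1/(2-\theta)})$ if and only if a geometric modulus, computed at the solution alone, is $O(t^\theta)$. This gives the rate $O(1/k)$ for piecewise Lipschitz problems without strict complementarity, and $O(k^{-2^d/(2^{d+1}-1)})$ for semidefinite problems of singularity degree $d$. For piecewise Lipschitz problems and for each $d\ge1$, examples show that no choice of steps in $(0,1/\mu]$, where $\mu$ is the monotonicity modulus, improves these rates for the unperturbed algorithm. An application to a Walras model is given.

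**Keywords.** Equilibrium problem; Error bound; Facial reduction; Multivalued variational inequality; Projection algorithm; Singularity degree.

## 1. INTRODUCTION

Given a compact convex set $C\subset\mathbb R^n$ and a strongly monotone multivalued mapping $F$, we study the problem

$$\text{find } x^*\in C,\ g^*\in F(x^*):\quad \langle g^*,x-x^*\rangle\ge0\quad\forall x\in C.\tag{MVI}$$

It covers the equilibrium problem

$$\text{find } x^*\in C:\quad f(x^*,x)\ge0\quad\forall x\in C\tag{EP}$$

for a continuous strongly monotone bifunction $f$ on $\mathbb R^n\times\mathbb R^n$ with $f(x,\cdot)$ convex and $f(x,x)=0$. One takes for $F(x)$ the diagonal subdifferential $\partial_2f(x,x)$; see, e.g., [1].

The simplest method for both problems is the projection algorithm $x^{k+1}=P_C(x^k-\alpha_kg^k)$ with $g^k\in F(x^k)$; see [2, 3]. Muu and Quy [3] proved convergence for arbitrary $g^k\in F(x^k)$ when $\alpha_k\to0$ and $\sum\alpha_k=\infty$. They also gave a fast error bound, which requires $F$ to be Lipschitz continuous near $x^*$. However, a monotone mapping that is Hausdorff continuous on an open set is single valued there. That bound therefore misses the problems that are multivalued at the solution, as their Walras model can be.

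For such problems the standard estimate is $\|x^k-x^*\|=O(\alpha_k^{1/2})$. It yields Bruck's rate $O(k^{-1/2})$ [4], which cannot be improved uniformly over problems and dimensions [5]. The same square root appears under quadratic growth [6] and in price adjustment [7]. We ask what determines the order on a given problem.

Better orders are known in special situations. Near an active manifold, the subgradient method follows a smooth iteration up to second-order errors [8]. When $F$ is the identity plus the subdifferential of a support function and no constraint is active, the algorithm is a Frank–Wolfe method. Order one is then known for interior solutions, for strongly convex sets, and for polytopes under strict complementarity [9, 10, 11]; see [12, 13] for recent developments. For piecewise constant fields, the boundedness theorems of [14, 15] need no complementarity. To our knowledge, no necessary and sufficient condition for a given order has been found.

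We introduce a *facial modulus* $\psi$, built from $F(x^*)$ and the normal cone $N_C(x^*)$. Under assumption (A) and the step-size condition (S) below, we prove the following.

- For a calm problem, $\psi(t)=O(t^\theta)$ is necessary and sufficient for the order $1/(2-\theta)$ to hold for the algorithm and all its $O(\alpha_k)$-displaced variants (Theorem 2.2).
- Piecewise Lipschitz problems have order $1$. Semidefinite problems have order at least $1,\frac23,\frac47,\frac8{15},\dots$ for singularity degree $0,1,2,3,\dots$ (Theorem 3.1). Both classes include a Slater condition.
- Every order in $(\frac12,1]$, and the order for each singularity degree $d\ge1$, is attained by the unperturbed algorithm on a fixed example. The lower bounds hold for all steps in $(0,1/\mu]$ (Theorem 3.2).

Our modulus is related to the error bounds of facial reduction [16, 17, 18], and its estimate for semidefinite problems follows Sturm's argument [17]. The necessity proof uses approximate stationary points in the spirit of Goldstein [19] and a theorem of Bárány and Grinberg [20].

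Section 2 contains the error bound and the characterization. Section 3 treats the structured classes and the lower bounds, and Section 4 the Walras model.

## 2. THE ALGORITHM AND ITS ORDER OF CONVERGENCE

Let $\mathbb B$ be the closed unit ball. We assume throughout:

**(A)** $C$ is nonempty, compact and convex. On $U:=C+r_0\mathbb B$, for some $r_0>0$, the mapping $F$ has nonempty convex values and a compact graph, and there is $\mu>0$ with
$$\langle g-g',x-x'\rangle\ge\mu\|x-x'\|^2\qquad\forall g\in F(x),\ g'\in F(x').$$

The bifunctions described in the introduction satisfy (A). By the standard existence theorem for convex-valued mappings with compact graph, (MVI) has a solution $x^*$, and it is unique. Set
$$M:=\max\{\|g\|:g\in F(x),\ x\in U\},\qquad N(z):=2M\,\partial\operatorname{dist}(\cdot,C)(z).$$
The mapping $N$ is monotone. It equals $N_C(z)\cap2M\mathbb B$ for $z\in C$, and $N(z)\subset N(P_Cz)$ for every $z$.

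For a pair $u=(g,\nu)\in\mathbb R^{2n}$, write $\Sigma u:=g+\nu$. The compact convex set
$$K:=F(x^*)\times N(x^*)$$
contains $u^*:=(g^*,-g^*)$. Let $W$ be the largest linear subspace of the convex cone $\mathbb R_+\Sigma K$, and put
$$G:=\{u\in K:\Sigma u\in W\},\qquad D(u):=\operatorname{dist}(u,G).$$
Thus $G$ is the smallest face of $K$ containing all pairs with $\Sigma u=0$. The set $\Sigma K\cap W$ is convex and absorbing in $W$, so we can fix $\rho>0$ with $W\cap\rho\mathbb B\subset\Sigma K$.

**Definition 2.1.** (i) The *facial modulus* of the problem is
$$\psi(t):=\max\Big\{\sum_i\lambda_iD(u_i):\ u_i\in K,\ \Big\|\sum_i\lambda_i\Sigma u_i\Big\|\le t\Big\},\qquad t\ge0,$$
where the maximum is over finite convex combinations.

(ii) Let $\omega(t)$ be the supremum of $\operatorname{dist}(u,K)$ over $u\in F(y)\times N(z)$ with $y\in U$ and $\|y-x^*\|,\|z-x^*\|\le t$. The problem is *calm* if $\omega(t)\le Lt$ for some $L>0$ and all $t\ge0$.

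(iii) We write $\Psi(t):=s+\psi(s)$, where $s=t+\omega(t)$.

The modulus $\psi$ measures how far from $G$ elements of $K$ can lie while nearly cancelling on average. Since $\omega$ is bounded, calmness needs to be checked only for small $t$.

We need two lemmas.

**Lemma 2.1.** [20] *Let $X_1,\dots,X_m\subset R\mathbb B\subset\mathbb R^n$ be finite sets with $0\in\operatorname{conv}X_j$. Then there are $v_j\in X_j$ with $\|v_1+\dots+v_k\|\le2nR$ for all $k\le m$.*

**Lemma 2.2.** *The function $\psi$ is nondecreasing, and $\psi(t)\to0$ as $t\to0$. For every $s>0$ there is $\xi\in\mathbb R^n$ such that*
$$s\|\xi\|\le\psi(s),\qquad D(u)+\langle\xi,\Sigma u\rangle\le\psi(s)\quad\forall u\in K.\tag{2.1}$$

*Proof.* The set $H:=\operatorname{conv}\{(\Sigma u,D(u)):u\in K\}$ is compact and contains $(0,0)$. We have $\psi(t)=\max\{\eta:(h,\eta)\in H,\ \|h\|\le t\}$, which is nondecreasing in $t$.

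If $\sum\lambda_i\Sigma u_i=0$ and all $\lambda_i>0$, then $-\Sigma u_i\in\mathbb R_+\Sigma K$, so every $u_i$ lies in $G$. Hence $\psi(0)=0$, and compactness of $H$ gives $\psi(t)\to0$.

Separating $H$ from the open convex set $\{(h,\eta):\|h\|<s,\ \eta>\psi(s)\}$, we get $(\xi,\zeta)\ne0$ with $\zeta\ge0$ and
$$\langle\xi,h\rangle+\zeta\eta\le\zeta\psi(s)-s\|\xi\|\qquad\forall(h,\eta)\in H.$$
The point $(0,0)$ shows that $s\|\xi\|\le\zeta\psi(s)$, so $\zeta>0$. Normalizing $\zeta=1$ proves (2.1). $\square$

We analyze the algorithm of [3], without its stopping test.

**Algorithm 2.1.** Take $x^0\in C$ and step sizes $\alpha_k>0$. For $k=0,1,\dots$:

*Step 1.* Pick any $g^k\in F(x^k)$.

*Step 2.* Set $x^{k+1}:=P_C(x^k-\alpha_kg^k)$.

**Definition 2.2.** Let $\kappa>0$. We call $\{x^k\}$ a *$\kappa$-sequence* if
$$x^{k+1}=x^k-\alpha_k\Sigma u^k,\qquad u^k\in F(y^k)\times N(z^k),$$
where $y^k\in U$, $\|y^k-x^k\|\le\kappa\alpha_k$ and $\|z^k-x^k\|\le\kappa\alpha_k$.

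Algorithm 2.1 generates an $M$-sequence with $y^k=x^k$ and $z^k=x^{k+1}$. Indeed, $(x^k-\alpha_kg^k-x^{k+1})/\alpha_k$ lies in $N_C(x^{k+1})$ and has norm at most $M$, and $\|x^{k+1}-x^k\|\le M\alpha_k$. The definition also covers the extragradient method and evaluation of $F$ at points rounded to accuracy $O(\alpha_k)$.

In the proofs of this section we translate so that $x^*=0$. Any two pairs $u,v$ taken from sets $F(y)\times N(z)$ satisfy $\|\Sigma u\|\le3M$ and $\|u-v\|\le5M$. Also, $\Sigma$ is $2$-Lipschitz. Put
$$b:=\kappa+3M,\qquad c:=10bM/\rho.$$

The usual analysis of $\|x^k-x^*\|^2$ loses a term of size $\alpha_k^2$ at every step. We measure the distance to a small disc in $W$ instead. The loss is then multiplied by $D(u^k)$.

**Proposition 2.1.** *Let $\{x^k\}$ be a $\kappa$-sequence, let $\alpha_k\le\bar\alpha$, and put $V(x):=\operatorname{dist}(x-x^*,W\cap c\bar\alpha\mathbb B)^2$. Then*
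$$V(x^{k+1})\le V(x^k)-2\mu\alpha_k\|y^k-x^*\|^2+4(b+c)\bar\alpha\alpha_kD(u^k).\tag{2.2}$$

*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$ and $h=\Sigma u$. For $v\in K$, monotonicity gives $\langle u-v,(y,z)\rangle\ge\mu\|y\|^2$. Both $y$ and $z$ are within $b\bar\alpha$ of $x^+$, so
$$\langle h-\Sigma v,x^+\rangle\ge\mu\|y\|^2-2b\bar\alpha\|u-v\|.\tag{2.3}$$

Let $w=P_Wx^+$. The projection of $x^+$ onto $W\cap c\bar\alpha\mathbb B$ is $\pi=(1-\tau)w$ with $\tau\in[0,1)$, and $\tau>0$ only if $\|w\|>c\bar\alpha$. In that case, choose $v$ in (2.3) with $\Sigma v=\rho w/\|w\|$. This gives
$$\langle h,x^+\rangle\ge\rho\|w\|+\mu\|y\|^2-10bM\bar\alpha\ge\mu\|y\|^2.\tag{2.4}$$

In all cases we may also choose $v=P_Gu$. Then $\Sigma v\in W$ is orthogonal to $x^+-w$, so
$$\langle h,x^+-w\rangle=\langle h-\Sigma v,x^+-w\rangle\ge\mu\|y\|^2-2(b\bar\alpha+\|w\|)D(u).\tag{2.5}$$

Add $\tau$ times (2.4) to $1-\tau$ times (2.5). Since $(1-\tau)\|w\|\le c\bar\alpha$, we obtain
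$$\langle h,x^+-\pi\rangle\ge\mu\|y\|^2-2(b+c)\bar\alpha D(u).$$
Convexity of $V$ gives $V(x)\ge V(x^+)+2\alpha\langle h,x^+-\pi\rangle$, and (2.2) follows. $\square$

For rates we use the following condition.

**(S)** The sequence $\{\alpha_k\}$ is nonincreasing and tends to $0$, and there is $\ell\in(0,\mu)$ with $1/\alpha_{k+1}-1/\alpha_k\le\ell$ for all large $k$.

It holds for $\alpha_k=a/(k+1)^\gamma$ with $0<\gamma<1$, and for $\alpha_k=2/(\mu(k+2))$. It implies $\sum\alpha_k=\infty$. Since $\alpha_j/\alpha_{j+1}\le1+\ell\alpha_j$, it also implies, for large $m$ and $k\ge m$,
$$\alpha_m\le\alpha_k\exp\Big(\ell\sum_{j=m}^{k-1}\alpha_j\Big).\tag{2.6}$$

**Theorem 2.1.** *Assume (A), and let $\{x^k\}$ be a $\kappa$-sequence.*

*(i) Let $m<k$. Suppose that $\alpha_j\le\bar\alpha\le1/(2\mu)$ and $\|x^j-x^*\|+b\bar\alpha\le t$ for $m\le j<k$. Then, with $\Gamma:=(b+c)(8+6/\mu)$,*
$$\|x^k-x^*\|^2\le\prod_{j=m}^{k-1}(1-2\mu\alpha_j)\,\|x^m-x^*\|^2+\Gamma\bar\alpha\Psi(t).\tag{2.7}$$

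*(ii) If (S) holds and $\Psi(t)=O(t^\theta)$ as $t\to0$, where $0<\theta\le1$, then $\|x^k-x^*\|=O(\alpha_k^{1/(2-\theta)})$.*

*Proof.* (i) The points $x^j,x^{j+1},y^j,z^j$ with $m\le j<k$ lie in $t\mathbb B$. Take $\xi$ from Lemma 2.2 for $s=t+\omega(t)$. Since $\operatorname{dist}(u^j,K)\le\omega(t)$,
$$D(u^j)+\langle\xi,\Sigma u^j\rangle\le\psi(s)+\omega(t)(1+2\|\xi\|)\le3\Psi(t).$$
Define
$$V_j:=V(x^j)-4(b+c)\bar\alpha\langle\xi,x^j\rangle,\qquad\eta:=4(b+c)\bar\alpha\Psi(t).$$
By (2.2),
$$V_{j+1}\le V_j-2\mu\alpha_j\|y^j\|^2+3\alpha_j\eta.$$
Moreover,
$$|\langle\xi,x^j\rangle|\le\psi(s),\qquad0\le\|x^j\|^2-V(x^j)\le2c\bar\alpha t,\qquad\|x^j\|^2-\|y^j\|^2\le2b\bar\alpha t.$$
Hence $|V_j-\|x^j\|^2|\le\eta$ for $m\le j\le k$, and $V_j\le\|y^j\|^2+\eta$ for $m\le j<k$. Therefore
$$V_{j+1}\le(1-2\mu\alpha_j)V_j+2\mu\alpha_j\Big(1+\frac3{2\mu}\Big)\eta.$$
If $\Pi$ is the product in (2.7), this yields $V_k\le\Pi V_m+(1-\Pi)(1+\frac3{2\mu})\eta$. Thus $\|x^k\|^2\le\Pi\|x^m\|^2+(2+\frac3{2\mu})\eta$, which is (2.7).

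(ii) Put $\beta=1/(2-\theta)$, so that $\beta\le1$ and $1+\beta\theta=2\beta$. Since $\omega$ and $\psi$ are bounded, $\Psi(t)\le H(t^\theta+t)$ for some constant $H$ and all $t>0$. After discarding finitely many terms, we may assume that $\alpha_0\le\min\{1,1/(2\mu)\}$ and that (2.6) always holds.

We prove $\|x^k\|\le A\alpha_k^\beta$ by induction. Choose $A\ge\max\{1,b\}$ so large that this holds whenever $\sum_{j<k}\alpha_j<1$, and that
$$e^{-2(\mu-\ell)}A^2+4e^{4\ell}\Gamma HA\le A^2.$$
For any other $k$, let $m$ be the largest index with $\tau:=\sum_{j=m}^{k-1}\alpha_j\ge1$. Then $\tau\le2$. By the induction hypothesis, (i) applies with $\bar\alpha=\alpha_m$ and $t=2A\alpha_m^\beta$. Here $\Psi(t)\le4HA\alpha_m^{\beta\theta}$. Using (2.6), we obtain
$$\|x^k\|^2\le\alpha_m^{2\beta}\big(e^{-2\mu\tau}A^2+4\Gamma HA\big)\le\alpha_k^{2\beta}\big(e^{-2(\mu-\ell)}A^2+4e^{4\ell}\Gamma HA\big)\le A^2\alpha_k^{2\beta}.\qquad\square$$

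Our main result states that, on every calm problem, this estimate gives exactly the right exponent for $\kappa$-sequences.

**Theorem 2.2.** *Assume (A), let the problem be calm, and fix step sizes satisfying (S). Let $0<\theta\le1$ and $\beta=1/(2-\theta)$. The following are equivalent:*

*(a) $\psi(t)=O(t^\theta)$ as $t\to0$;*

*(b) for every $\kappa$, every $\kappa$-sequence satisfies $\|x^k-x^*\|=O(\alpha_k^\beta)$.*

*Proof.* Calmness and (a) give $\Psi(t)=O(t^\theta)$, so (b) follows from Theorem 2.1. We prove the converse in four steps.

*Step 1: averaged problems.* Let $r_1=r_0/2$ and $0<\delta\le r_1$. A *$\delta$-average* is a mapping
$$T(x)=\sum_i\lambda_i\big[F(x+p_i)+N(x+q_i)\big],\qquad x\in r_1\mathbb B,$$
where the sum is a finite convex combination and $\|(p_i,q_i)\|\le\delta$. It is $\mu$-strongly monotone, with convex values and a compact graph. Its variational inequality on $r_1\mathbb B$ therefore has a unique solution $x_T$. Write the associated element of $T(x_T)$ as
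$$h=\sum_i\lambda_i\Sigma u_i,\qquad u_i\in F(x_T+p_i)\times N(x_T+q_i).$$
Then $\langle h,x_T\rangle\le0$. Monotonicity applied to $u_i$ and $u^*$ gives
$$\langle\Sigma u_i,x_T\rangle\ge\mu\|x_T+p_i\|^2-5M\delta.$$
Hence $\|x_T\|\le\delta+\sqrt{5M\delta/\mu}$.

Fix $\delta_0\in(0,1]$ such that this bound and $12nM\delta$ are at most $r_1/8$ for $\delta\le\delta_0$. For such $\delta$, the point $x_T$ is interior, so $h=0$. Define the nondecreasing function
$$r(\delta):=\delta+\sup\{\|x_T\|:T\text{ is a }\delta\text{-average}\}.$$

*Step 2: if $r(\delta)=O(\delta^\beta)$, then (a) holds.* Let $v_i\in K$ and $\lambda_i$ attain $\psi(t)$. The function $D$ is convex and $1$-Lipschitz. Choose $e_i\in\partial D(v_i)$, and form the $\delta$-average with weights $\lambda_i$ and shifts $(p_i,q_i)=\delta e_i$. With $u_i$ as in Step 1, monotonicity and the subgradient inequality give
$$0\le\langle u_i-v_i,(x_T,x_T)+\delta e_i\rangle\le\langle\Sigma u_i-\Sigma v_i,x_T\rangle+\delta\big(D(u_i)-D(v_i)\big).$$
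Write $r=r(\delta)$. Averaging and using $\sum\lambda_i\Sigma u_i=0$, we get
$$\psi(t)\le\sum_i\lambda_iD(u_i)+tr/\delta.$$
By calmness, $u_i':=P_Ku_i$ is within $Lr$ of $u_i$. In particular $\|\sum\lambda_i\Sigma u_i'\|\le2Lr$. Therefore
$$\psi(t)\le\psi(2Lr)+Lr+tr/\delta.\tag{2.8}$$

Suppose that $r(\delta)\le A\delta^\beta$ for small $\delta$. For small $t$, choose $\delta$ with $4LA\delta^\beta=t$. Since $2-1/\beta=\theta$, (2.8) becomes $\psi(t)\le\psi(t/2)+A't^\theta$, with $A'$ independent of $t$. Iterating and using $\psi(2^{-j}t)\to0$, we obtain (a).

*Step 3: implicit steps.* Let $T$ be a $\delta$-average with $\delta\le\delta_0$. Let $\|w-x_T\|\le r_1/2$ and $\alpha>0$. We claim that there is $w^+$ with
$$w^+\in w-\alpha T(w^+),\qquad\|w^+-x_T\|\le\frac{\|w-x_T\|}{1+\mu\alpha}.\tag{2.9}$$
Indeed, let $w^+$ solve the variational inequality of $x\mapsto x-w+\alpha T(x)$ on $r_1\mathbb B$. Testing it at $x_T$ and using $0\in T(x_T)$ gives the inequality. Thus $w^+$ is interior, which gives the inclusion.

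*Step 4: a slow sequence.* Suppose that (a) fails. By Step 2, $r(\delta)/\delta^\beta$ is unbounded as $\delta\to0$. Since $r$ is nondecreasing and $\alpha_{m+1}/\alpha_m\to1$, the sequence $r(\alpha_m)/\alpha_m^\beta$ is unbounded too. So for every $j$ there are arbitrarily large $m$ and $\alpha_m$-averages $T$ with
$$\|x_T\|\ge j\alpha_m^\beta.\tag{2.10}$$

Start from $x^0=0$. We build stages $j=1,2,\dots$, each beginning in $(r_1/2)\mathbb B$.

In stage $j$, first take implicit steps for $F+N$, whose zero is $0$. These satisfy Definition 2.2 with $y^k=z^k=x^{k+1}$ and $\kappa\ge3M$, and they drive the iterates toward $0$. Stop at an index $m$ at which $\|x^m\|\le r_1/8$, $\alpha_m\le\delta_0$, (2.6) is valid, and (2.10) holds for some $T$.

Let $m'$ be the first index with $\sum_{k=m}^{m'-1}\alpha_k\ge1$. From $w^m=x^m$, take implicit steps for $T$:
$$w^{k+1}=w^k-\alpha_kh^k,\qquad h^k=\sum_i\lambda_i\Sigma u_i^k,\qquad u_i^k\in F(w^{k+1}+p_i)\times N(w^{k+1}+q_i).$$
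The sets $\{\alpha_k(\Sigma u_i^k-h^k)\}_i$ lie in $6M\alpha_m\mathbb B$ and contain $0$ in their convex hulls. By Lemma 2.1, there are indices $i_k$ such that $x^{k+1}:=x^k-\alpha_k\Sigma u^k_{i_k}$ satisfies
$$\|x^k-w^k\|\le12nM\alpha_m,\qquad m\le k\le m'.$$
The evaluation points are within $(15nM+1)\alpha_m$ of $x^k$. By (2.6), these steps satisfy Definition 2.2 with $\kappa=e^{2\ell}(15nM+1)$. Also
$$\|x^{m'}\|\le\|x_T\|+\|w^{m'}-x_T\|+12nM\alpha_m\le r_1/2,$$
so the next stage can begin.

Finally, (2.9) gives $\|w^{m'}-x_T\|\le\|x^m-x_T\|/(1+\mu)$. Consequently
$$\|x^m\|+\|x^{m'}\|\ge\frac{\mu}{1+\mu}\|x_T\|-12nM\alpha_m\ge\Big(\frac{\mu j}{1+\mu}-12nM\Big)\alpha_m^\beta.$$
Since $\alpha_{m'}\le\alpha_m$, the ratio $\|x^k\|/\alpha_k^\beta$ is unbounded along this $\kappa$-sequence. Thus (b) fails. $\square$

**Remark 2.1.** Necessity in Theorem 2.2 concerns the order that survives displacements of size $O(\alpha_k)$. On a particular problem, Algorithm 2.1 itself may be faster. Theorem 3.2 shows that for every $\theta$ there are problems on which it is not.

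**Remark 2.2.** For a small constant step $\alpha$, (2.7) shows that $R:=\limsup\|x^k-x^*\|$ satisfies $R^2\le\Gamma\alpha\Psi(R+2b\alpha)$. Thus $R=O(\alpha^{1/(2-\theta)})$ when $\Psi(t)=O(t^\theta)$. Quadratic growth cannot replace strong monotonicity here. For the piecewise smooth convex function $\max\{|x_1|,x_2^2\}$, the subgradient method has the cycle $(\pm\alpha/2,\sqrt\alpha/2)$.

## 3. STRUCTURED PROBLEMS AND LOWER BOUNDS

We now estimate $\psi$ for the main classes of structured problems.

**Definition 3.1.** A problem satisfying (A) is called

(i) *piecewise Lipschitz* if
$$F(x)=\operatorname{conv}\{F_i(x):x\in U_i\},\qquad C=\{x:\varphi_j(x)\le0\ \ \forall j\}.$$
Here finitely many closed sets $U_i$ cover $U$, and each $F_i$ is Lipschitz on $U_i$. The $\varphi_j$ are finitely many convex functions on $\mathbb R^n$ with locally Lipschitz gradients, and some $\hat x\in C$ satisfies the nonaffine constraints strictly.

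(ii) *semidefinite* if
$$F=F_0+\partial(\lambda_{\max}\circ A_1),\qquad C=\{x:A_2(x)\preceq0\}.$$
Here $F_0$ is single valued and Lipschitz, $A_1$ and $A_2$ are affine maps into symmetric matrices, and $A_2(\hat x)\prec0$ for some $\hat x$.

In case (ii), let $A_i'$ be the linear part of $A_i$. Let the columns of $Q_1$ and $Q_2$ be orthonormal bases of the top eigenspace of $A_1(x^*)$ and of $\ker A_2(x^*)$, respectively. Define the $m\times m$ matrices
$$Z(\xi):=\operatorname{diag}\big(\langle F_0(x^*),\xi\rangle I+Q_1^TA_1'(\xi)Q_1,\ \ Q_2^TA_2'(\xi)Q_2\big).$$
The Lagrange multipliers at $x^*$ are described, up to scaling, by the system
$$Y\succeq0,\qquad\langle Z(\xi),Y\rangle=0\quad\forall\xi\in\mathbb R^n.\tag{3.1}$$

The *singularity degree* of the problem is that of (3.1) [17]. It is the least $d$ for which there are subspaces $\mathbb R^m=E_0\supset\dots\supset E_d$ and vectors $\xi_1,\dots,\xi_d$ with two properties:

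- the compression of $Z(\xi_i)$ to $E_{i-1}$ is positive semidefinite with kernel $E_i$;
- system (3.1) has a solution with range $E_d$.

Such a chain exists by facial reduction [16]. The case $d=0$ is strict complementarity.

The next lemma removes the truncation of the normal cone.

**Lemma 3.1.** *Let $\hat K:=F(x^*)\times N_C(x^*)$. Then $\mathbb R_+\Sigma\hat K=\mathbb R_+\Sigma K$. If $u\in K$, $u'\in\hat K$ and $\Sigma u'\in W$, then $D(u)\le6\|u-u'\|$.*

*Proof.* Since $\|g^*\|\le M$, for each $v\in\hat K$ the point $u^*+\varepsilon(v-u^*)$ lies in $K$ when $\varepsilon>0$ is small. This proves the first claim.

Put $\eta=\|u-u'\|$ and $s=\min\{1,\eta/M\}$. The second component of $u'':=(1-s)u'+su^*$ has norm at most $(1-s)(2M+\eta)+sM\le2M$. Hence $u''\in G$, and $\|u-u''\|\le\eta+5Ms\le6\eta$. $\square$

**Theorem 3.1.** *Assume (A) and (S). Let $\{x^k\}$ be generated by Algorithm 2.1, or be any $\kappa$-sequence.*

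*(i) A piecewise Lipschitz problem is calm, $\psi(t)=O(t)$, and $\|x^k-x^*\|=O(\alpha_k)$.*

*(ii) A semidefinite problem of singularity degree $d$ is calm, $\psi(t)=O(t^{2^{-d}})$, and*
$$\|x^k-x^*\|=O\big(\alpha_k^{2^d/(2^{d+1}-1)}\big).$$

*(iii) If $C$ and the graph of $F$ are semialgebraic, then $\|x^k-x^*\|=O(\alpha_k^\beta)$ for some $\beta>1/2$ depending only on the problem. If the problem is also calm, then there is a largest $\beta\le1$ for which (b) of Theorem 2.2 holds, and it is rational.*

*Proof.* In (i) and (ii), the rates follow from the other claims by Theorem 2.2. For the contribution of $N$ to calmness, it suffices to show that
$$\operatorname{dist}(\nu,N_C(x^*))=O(\|z-x^*\|)\qquad\text{for }z\in C,\ \nu\in N(z).\tag{3.2}$$
Indeed, $N(z)\subset N(P_Cz)$ for every $z$, and projection onto a convex cone does not increase the norm.

(i) Near $x^*$, only pieces containing $x^*$ and constraints active at $x^*$ occur. Hence every element of $F(y)$ is within $O(\|y-x^*\|)$ of $F(x^*)$.

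Write $\nu\in N(z)$ as $\sum\zeta_j\nabla\varphi_j(z)$ over the constraints active at $z$, with $\zeta_j\ge0$. Convexity gives $\sum\zeta_j|\varphi_j(\hat x)|\le\langle\nu,z-\hat x\rangle$. So the multipliers of the nonaffine constraints are uniformly bounded. Replacing $\nabla\varphi_j(z)$ by $\nabla\varphi_j(x^*)$ proves (3.2).

The set $\hat K$ is a polyhedron and $0\in\Sigma\hat K$. Thus $\mathbb R_+\Sigma\hat K$ is a polyhedral cone with lineality space $W$. Its projection onto $W^\perp$ is closed and pointed, so there is $\xi\in W^\perp$ with
$$\operatorname{dist}(\Sigma u,W)\le\langle\xi,\Sigma u\rangle\qquad\forall u\in\hat K.$$
By Hoffman's error bound [21], the distance from $u\in\hat K$ to the nonempty polyhedron $\{u'\in\hat K:\Sigma u'\in W\}$ is at most $H\operatorname{dist}(\Sigma u,W)$ for some constant $H$. Lemma 3.1 gives $D(u)\le6H\langle\xi,\Sigma u\rangle$ on $K$. Averaging yields $\psi(t)\le6H\|\xi\|t$.

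(ii) Recall that $F(y)-F_0(y)$ is the convex hull of the vectors $(A_1')^*(vv^T)$, where $v$ is a unit top eigenvector of $A_1(y)$. By the Slater condition, $N_C(z)$ consists of the vectors $\nu=(A_2')^*X$ with $X\succeq0$ and $A_2(z)X=0$. We have $\langle\nu,z-\hat x\rangle=-\langle X,A_2(\hat x)\rangle$, so $\operatorname{tr}X$ is uniformly bounded for $\nu\in N(z)$.

For $v$ as above,
$$\big(\lambda_{\max}(A_1(x^*))I-A_1(x^*)\big)v=O(\|y-x^*\|).$$
Hence $v$ is within $O(\|y-x^*\|)$ of a unit top eigenvector of $A_1(x^*)$. Likewise, unit vectors of $\ker A_2(z)$ are within $O(\|z-x^*\|)$ of $\ker A_2(x^*)$. Decomposing $X$ into rank-one terms proves (3.2), and the problem is calm.

For a symmetric $m\times m$ matrix $Y$ with diagonal blocks $Y_1,Y_2$, put
$$\mathcal LY:=\big((\operatorname{tr}Y_1)F_0(x^*)+(A_1')^*(Q_1Y_1Q_1^T),\ \ (A_2')^*(Q_2Y_2Q_2^T)\big).$$
Then $\hat K=\mathcal L\mathcal Y$, where $\mathcal Y:=\{Y\succeq0:\operatorname{tr}Y_1=1\}$, and $\langle\xi,\Sigma\mathcal LY\rangle=\langle Z(\xi),Y\rangle$. On the convex set $\mathcal Y_0:=\{Y\in\mathcal Y:\mathcal LY\in K\}$ the trace is bounded.

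Let $P_i$ be the orthogonal projector onto $E_i$, and put $\tau_i(Y):=\operatorname{tr}((I-P_i)Y)$. For $Y\succeq0$ we have, in the Frobenius norm,
$$\|Y-P_iYP_i\|\le2\|(I-P_i)Y\|\le2\sqrt{\tau_i(Y)\operatorname{tr}Y}.\tag{3.3}$$
Let $Y\in\mathcal Y_0$ and $\|\Sigma\mathcal LY\|\le t\le1$. The compression of $Z(\xi_i)$ to $E_{i-1}$ dominates a positive multiple of $P_{i-1}-P_i$. With (3.3), this gives
$$\tau_i(Y)-\tau_{i-1}(Y)=O\big(\langle Z(\xi_i),P_{i-1}YP_{i-1}\rangle\big)=O\big(t+\sqrt{\tau_{i-1}(Y)}\big).$$
Since $\tau_0=0$, induction yields
$$\sqrt{\tau_d(Y)}=O(t^{2^{-d}}).\tag{3.4}$$

The case $t=0$ shows that a matrix in $\mathcal Y_0$ representing $u^*$ has range in $E_d$. Add it to a solution of (3.1) with range $E_d$ and normalize. We obtain a solution $Y^*\in\mathcal Y$ with range $E_d$.

If $Y'\in\mathcal Y$ has range in $E_d$, then $(Y^*-\varepsilon Y')/(1-\varepsilon)\in\mathcal Y$ for small $\varepsilon>0$. Therefore $\Sigma\mathcal LY'\in W$. For $Y\in\mathcal Y_0$ with $\tau_d(Y)$ small, apply this to the multiple $Y'$ of $P_dYP_d$ that lies in $\mathcal Y$. By (3.3) and Lemma 3.1,
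$$D(\mathcal LY)=O\big(\sqrt{\tau_d(Y)}\big).\tag{3.5}$$
Since $D$ is bounded on $K$, (3.5) holds on all of $\mathcal Y_0$. Now average (3.5), use concavity of the square root, and apply (3.4) to the averaged matrix. This gives $\psi(t)=O(t^{2^{-d}})$.

(iii) By Carathéodory's theorem, $n+2$ terms suffice in the definition of $\psi$. Hence $\psi$, $\omega$ and $\Psi$ are semialgebraic. They tend to $0$ with $t$, by Lemma 2.2 and because $F$ and $N$ are bounded with closed graphs. A positive semialgebraic function is asymptotic at $0$ to a positive multiple of a rational power of $t$. For $\Psi(t)\ge t$ the exponent lies in $(0,1]$, and Theorem 2.1 applies. In the calm case, apply the same fact to $t+\psi(t)$ and use Theorem 2.2. $\square$

With $\alpha_k=2/(\mu(k+2))$, an order $\beta$ becomes the rate $O(k^{-\beta})$. We show next that these rates are optimal for Algorithm 2.1 itself. The steps may be chosen adaptively, or for a prescribed number of iterations.

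**Lemma 3.2.** *Let real numbers satisfy $w_{j+1}=w_j-\lambda_ja_j$ for $0\le j<k$, with $\lambda_j\ge0$ and $1\le|a_j|\le2$. Suppose that $\sum\lambda_j\ge7/8$ and $|w_k|\le1/8$. If $\delta\ge0$ and the indices with $|w_j|>\delta$ have total weight $\sum\lambda_j$ at most $1/8$, then $k\delta\ge3/16$.*

*Proof.* If $|w_j|\le\delta$, then $|w_{j+1}|-|w_j|\ge\lambda_j-2\delta$. Otherwise $|w_{j+1}|-|w_j|\ge-2\lambda_j$. Summation gives $\frac18\ge\frac68-2k\delta-\frac28$. $\square$

**Theorem 3.2.** *In each of the cases below there is a calm problem satisfying (A), with $\mu=1$ and $\psi(t)=O(t^\theta)$, that has the following property. For a fixed starting point, a fixed selection $g(x)\in F(x)$ and a constant $c_0>0$, Algorithm 2.1 with $g^k=g(x^k)$ satisfies*
$$\|x^k-x^*\|\ge c_0k^{-1/(2-\theta)}$$
*for every $k\ge1$ and every choice of step sizes in $(0,1]$.*

*(i) $\theta=1$, $n=2$, and the problem is piecewise Lipschitz.*

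*(ii) $\theta\in(0,1)$ is arbitrary and $n=2$.*

*(iii) $\theta=2^{-d}$ with $d\ge1$, $n=d+1$, and the problem is semidefinite of singularity degree $d$.*

*Proof.* We write $x=(x_0,\dots,x_d)$, with $d=1$ in (i) and (ii), and let $e_0,\dots,e_d$ be the unit vectors. We set $\operatorname{sgn}0=1$. In all cases $x^*=0$, $x^0=e_d$ and $g(x)=x+a(x)$. The projection will be inactive, so that
$$x^{j+1}=(1-\alpha_j)x^j-\alpha_ja(x^j).$$
Fix $k$ and put $r=\|x^k\|$. It suffices to treat $r$ below a small constant, in particular $r\le1/8$. Define
$$\Pi_j=\prod_{i=j}^{k-1}(1-\alpha_i),\qquad\lambda_j=\alpha_j\Pi_{j+1},\qquad w^j=\Pi_jx^j.$$
Then
$$w^{j+1}=w^j-\lambda_ja(x^j),\qquad w^0=\Pi_0e_d,\qquad w^k=x^k,\qquad\sum_{j<k}\lambda_j=1-\Pi_0.$$

Along the iterates of each example we will have $1\le|a_0|\le2$ and $a_d\le0$. Hence $\Pi_0\le w^j_d\le r$ and $\sum\lambda_j\ge7/8$. By Lemma 3.2, the lower bound follows once we show that
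$$|w_0^j|=O(r^{2-\theta})\quad\text{outside a set of indices of weight at most }1/8,\tag{3.6}$$
with a constant depending only on the problem.

(i) Take $C=[-3,3]\times[-1,1]$, $r_0=1$, and
$$F(x)=x+\big\{\big((1+x_1/2)\varepsilon,\ -|x_0|/2\big):\varepsilon\in\partial|\cdot|(x_0)\big\}.$$
The second term is the saddle operator of $(1+x_1/2)|x_0|$, so it is monotone for $x_1\ge-2$. The problem is piecewise Lipschitz with two pieces, and Theorem 3.1(i) applies.

Select $\varepsilon=\operatorname{sgn}x_0$. The iterates stay in $[-2,2]\times[0,1]$, where $1\le|a_0|\le3/2$. The second coordinate gives
$$\sum_j\lambda_j|w_0^j|\le\sum_j\lambda_j|x_0^j|\le2r.$$
Markov's inequality proves (3.6).

(ii), (iii) For $1<p<\infty$, put $q=1-1/p$ and
$$\sigma(x)=|x_0|+\sum_{i=1}^d\big(\|(x_{i-1},x_i)\|_p-x_i\big),\qquad F(x)=x+\partial\sigma(x),\qquad C=[-3,3]^{d+1}.$$
We take $q=\theta$ in (ii) and $p=2$ in (iii), so that $\theta=q^d$ in both cases. The problem is calm, because $\partial\sigma(x)\subset\partial\sigma(0)$ and $N$ vanishes near $0$.

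The elements $a\in\partial\sigma(0)$ are given by
$$a_0=\varepsilon+s_1,\qquad a_i=s_{i+1}-\gamma_i\quad(1\le i\le d),$$
where $|\varepsilon|\le1$, $s_{d+1}=0$ and $|s_i|^{1/q}+|1-\gamma_i|^{1/q}\le1$. In particular $0\le\gamma_i\le2$ and $|s_i|\le(\gamma_i/q)^q$. All coordinates of $a$ lie in $[-3,3]$, so the projection is inactive.

Let a bar denote the mean over a convex combination, and suppose that $\|\bar a\|\le t\le1$. Then $\bar\gamma_d\le t$, and $\bar\gamma_i\le t+(\bar\gamma_{i+1}/q)^q$ by concavity. Therefore
$$\bar\gamma_i=O(t^{q^{d-i}}).\tag{3.7}$$
The face $G$ contains $(\varepsilon e_0,0)$ for $|\varepsilon|\le1$. Thus $D((a,0))\le\sum_i(|s_i|+\gamma_i)$, and (3.7) gives $\psi(t)=O(t^{q^d})$.

Define $a(x)$ by taking $\varepsilon=\operatorname{sgn}x_0$ and letting $(s_i,1-\gamma_i)$ be the gradient of the $p$-norm at $(x_{i-1},x_i)$. If that pair vanishes, take $s_i=\gamma_i=0$. Then $1\le|a_0|\le2$ and $a_d\le0$.

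If $\gamma_i\le1/2$ and the pair is nonzero, then $x_i>0$ and $(|x_{i-1}|/x_i)^p=(1-\gamma_i)^{-1/q}-1$. So whenever $\gamma_i\le1/2$,
$$|x_{i-1}|=O(\gamma_i^{1/p})\,|x_i|.\tag{3.8}$$

We have $\|\sum\lambda_ja(x^j)\|=\|w^0-w^k\|\le2r$. Give the remaining weight $\Pi_0$ to $a=0$, with all parameters zero, and apply (3.7). By Markov's inequality, outside a set of indices of weight at most $1/8$ we have $\gamma_i(x^j)=O(r^{q^{d-i}})$ for all $i$. For small $r$ and these indices, (3.8) gives
$$|w_0^j|=O\Big(w_d^j\prod_{i=1}^dr^{q^{d-i}/p}\Big)=O\big(r\cdot r^{1-q^d}\big).$$
This is (3.6).

It remains to find the singularity degree when $p=2$. In this case $\sigma=\lambda_{\max}\circ A_1$, where $A_1(x)$ is the Kronecker sum, acting on $(\mathbb R^2)^{\otimes(d+1)}$, of
$$\begin{pmatrix}x_0&0\\0&-x_0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&x_{i-1}\\x_{i-1}&-2x_i\end{pmatrix},\quad i=1,\dots,d.$$
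The box $C$ has a diagonal description that is strict at $0$, so $Z=A_1$.

Let $E_j$ consist of the tensors whose last $j$ factors equal $(1,0)^T$. The compression of $A_1(-e_{d-j+1})$ to $E_{j-1}$ is positive semidefinite with kernel $E_j$. The compression of $A_1(\xi)$ to $E_d$ is $\operatorname{diag}(\xi_0,-\xi_0)$, so the projector onto $E_d$ solves (3.1). Thus the degree is at most $d$. By Theorem 3.1(ii), a smaller degree would contradict the lower bound for $\alpha_k=2/(k+2)$. $\square$

## 4. AN APPLICATION TO A WALRAS EQUILIBRIUM MODEL

In the model of [3], prices range over a box $\Omega$ in the open positive orthant. The supply is
$$S(p)=\operatorname{argmax}\{p^Tx:x\in X\},$$
where we assume that the production set $X$ is a nonempty polytope. The demand $x(p)$ is given by program (3.3) of [3]: its $i$th coordinate is the point of an interval $[l_i,u_i]$ nearest to $m_i/p_i$, where $m_i>0$. An equilibrium price solves (MVI) with $C=\Omega$ and $F(p)=S(p)-x(p)$.

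In [3], this problem is treated by a proximal scheme. Each subproblem has the cost mapping
$$\Phi(p)=S(p)+\lambda^{-1}(p-v),\qquad\lambda>0,\ v\in\mathbb R^n,$$
and is solved by Algorithm 2.1, at the cost of one linear program per iteration.

**Corollary 4.1.** *(i) On each such subproblem, with solution $\bar p$, Algorithm 2.1 with $\alpha_k=2\lambda/(k+2)$ satisfies $\|p^k-\bar p\|=O(1/k)$.*

*(ii) Suppose that $l_i<m_i/p_i<u_i$ for all $i$ and all $p\in\Omega$. Then the full model satisfies (A) for some $\mu>0$. Algorithm 2.1 applied directly to it, with $\alpha_k=2/(\mu(k+2))$, satisfies $\|p^k-p^*\|=O(1/k)$, where $p^*$ is the equilibrium price.*

*Both statements hold for every choice of optimal production plans, and the linear programs may be degenerate.*

*Proof.* The mapping $S$ is the subdifferential of the support function of $X$, so it is monotone. Moreover, $S(p)$ is the convex hull of the vertices of $X$ whose normal cones contain $p$. Hence $\Phi$ defines a piecewise Lipschitz problem with $\mu=1/\lambda$.

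In (ii), on a small convex neighborhood of $\Omega$ the mapping $-x(p)$ is smooth with Jacobian $\operatorname{diag}(m_i/p_i^2)$. It is therefore Lipschitz and strongly monotone there. Theorem 3.1(i) applies in both cases. $\square$

Thus accuracy $\varepsilon$ in the prices requires $O(\varepsilon^{-1})$ linear programs, where the classical estimate gives $O(\varepsilon^{-2})$. As elsewhere in this paper, the constant depends on the problem.
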